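# A Distributed Online Newton Step Algorithm with Minimax Regret for Bandwidth-Limited Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds for distributed online Newton methods assume that agents exchange real vectors. We consider $n$ agents with exp-concave losses in dimension $d$, on an arbitrary connected graph whose links carry $b\ge1$ bits per round. Let $\tau(k)$ be the time needed to route $k$ bits between the worst pair of agents. We give an algorithm with regret $O(nd\,\tau(d+\log\log T+\log n)\log T)$ over $T$ rounds. We also prove that, on every graph, an adversary who sees the decisions forces regret $\Omega(nd\,\tau(d+\log\log T)\log T)$, even if the agents are randomized and have unlimited memory. The bounds match up to constants whenever the dimension, the diameter or $b$ is at least $\log n$. A second bound for the algorithm gives a match on all graphs of bounded edge connectivity. In particular, on every fixed network of finite bandwidth, the minimax regret grows as $\log T\log\log T$.

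## 1. Introduction

In distributed online optimization, each agent of a network observes its own stream of losses and talks only to its neighbors. Its decisions are compared with the best fixed decision for the whole network. Yan et al. [3] obtained sublinear regret for convex and strongly convex losses, and Wan et al. [4] obtained nearly optimal rates in terms of the spectral gap.

Losses such as the squared and logistic losses are exp-concave on bounded sets but need not be strongly convex. For one agent, the online Newton step (ONS) of Hazan, Agarwal and Kale [2] has regret $O(d\log T)$ on this class. Chu [1] proposed a distributed version for complete graphs. The main theorem there has a coefficient of order $n^4$ in front of $\log T$, where $n$ is both the number of agents and the dimension. The coefficient also involves the condition numbers of the matrices generated during the run.

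The best bound we know for general graphs is $O(nd(1-\sigma_2)^{-1/2}\log(nT)\log T)$, due to Qiu, Zhang and Wan [5]. Here $1-\sigma_2$ is the spectral gap of a gossip matrix. They also prove a lower bound on cycles and leave the logarithmic gap open. Both algorithms send real vectors in every round, so neither result says what a network of given capacity can achieve.

This paper makes two contributions.

(i) We give an algorithm for every connected graph and every bandwidth, down to one bit per link per round. With $d+\log\log T$ bits per round, it already improves the bound of [5] by a factor of order at least $\log(nT)/\log n$. On a cycle with at least $d+\log\log T$ agents, it removes the whole factor $\log(nT)$ using one bit per round.

(ii) We prove a lower bound for every graph and every bandwidth. It allows agents to see their entire loss functions, remember everything and code across rounds. Together, the bounds identify the network parameter that governs the regret. They also show that $O(\log T)$ regret is impossible at any fixed bandwidth.

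Section 2 discusses related work, and Section 3 describes the problem. The algorithm is given in Section 4, and the main theorem is stated and proved in Section 5. Section 6 contains examples and comparisons, and Section 7 concludes.

## 2. Related Work

Given gradients $g_r$, ONS [2] performs

$$A_r=A_{r-1}+g_rg_r^\top,\qquad x_{r+1}=\Pi_{\mathcal X}^{A_r}\big(x_r-\gamma^{-1}A_r^{-1}g_r\big),\tag{1}$$

where $\Pi^A_{\mathcal X}$ is the projection in the norm of $A$. Chu [1] combines local steps of this form with averaging of decisions. Qiu et al. [5], following [4], hold decisions fixed over blocks of rounds and run accelerated gossip inside each block. Their extra logarithm comes from making the consensus error polynomially small in $T$.

Limited communication has been studied for other problems. Yang et al. [6] treat convex and strongly convex losses with contractive compressors. Van der Hoeven et al. [7] consider $b$-bit messages when one agent is active per round. Tyurin [8] studies offline decentralized optimization under bandwidth constraints.

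Several of our tools are borrowed.

- Blocking is used as in [4, 5], and interleaved copies handle delay as in [9].
- Random rounding with a separately coded scale appears in [10, 11], and quantization in a matrix norm appears in [12].
- We use random linear network coding [13], with Haeupler's analysis [14], and the reversal of linear codes [15].
- Flows and cuts over time are due to Ford and Fulkerson [16]. Time-expanded graphs are used for round lower bounds in [17].
- Giving zero losses to the agents near a target agent is the device of [4, 5]. Choosing gradients orthogonal to the decision goes back to [18].
- The $\log\log T$ lower bound was suggested by Martins' theorem [19] that finite-set feedback cannot stabilize an unstable plant with finite gain.

These tools leave two difficulties. The upper bound needs one short message to stand in for all $n$ agents, with an error that the curvature of the losses pays for. The lower bound must defeat agents who may spread a description of their losses over many rounds and many routes.

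## 3. Preliminaries

### 3.1. Some Concepts and Lemmas

We write $\|x\|_A^2=x^\top Ax$ and $a_+=\max\{a,0\}$. The graph $G=(V,E)$ is connected and undirected. It has $n\ge2$ vertices, diameter $\Delta$ and edge connectivity $\lambda$. The bandwidth $b$ is a positive integer.

**Definition 1.** For $k>0$, the *transfer time* $\tau(k)$ is the least integer $h\ge1$ such that every two distinct agents are joined by at least $k/(bh)$ edge-disjoint paths of length at most $h$.

Up to a factor of two, this is the time needed to route $k$ bits between the worst pair. The function $\tau$ is nondecreasing, and $\tau(mk)\le m\tau(k)$ for integers $m\ge1$. The definition and Menger's theorem give

$$\max\Big\{\Delta,\frac{k}{b\lambda}\Big\}\le\tau(k)\le\max\Big\{\Delta,\Big\lceil\frac kb\Big\rceil\Big\},\qquad \tau(k)\le\max\Big\{n,\Big\lceil\frac{k}{b\lambda}\Big\rceil\Big\}.\tag{2}$$

**Lemma 1** ([2, Lemma 3]). *Let $\mathcal X$ be convex with diameter at most $D$. Suppose that $\|\nabla f\|\le L$ and $e^{-\alpha f}$ is concave on $\mathcal X$. Put $\beta=\frac12\min\{1/(4LD),\alpha\}$. Then, for $x,u\in\mathcal X$,*

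$$f(x)-f(u)\le\nabla f(x)^\top(x-u)-\tfrac\beta2\big(\nabla f(x)^\top(x-u)\big)^2.$$

The next lemma is the Ford–Fulkerson theorem on maximal dynamic flows, for unit capacities and unit transit times.

**Lemma 2** ([16]). *Let $i\ne j$ be vertices and let $\theta\ge1$ be an integer. The maximum of $\sum_P(\theta-|P|)$ over all, possibly empty, families of edge-disjoint $i$–$j$ paths equals the minimum of*

$$\operatorname{cap}(\pi)=\sum_{\{a,c\}\in E}\big(|\pi(a)-\pi(c)|-1\big)_+$$

*over all $\pi:V\to\{0,\dots,\theta\}$ with $\pi(i)=0$ and $\pi(j)=\theta$.*

### 3.2. Distributed Online Optimization Problem

Each round $t=1,\dots,T$, where $T\ge4$, proceeds as follows.

1. Each agent $i$ chooses $x_i(t)\in\mathcal X\subset\mathbb R^d$.
2. The adversary chooses losses $f_{t,i}$. As in [1], it responds to the current decisions. It may see the whole history, but not future coin tosses.
3. Agent $i$ observes $\nabla f_{t,i}(x_i(t))$.
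4. Each agent sends a string of exactly $b$ bits to each neighbor. Different neighbors may receive different strings.

We make three assumptions:

(i) each $f_{t,i}$ is differentiable, with $\|\nabla f_{t,i}\|\le L$ on $\mathcal X$;

(ii) $\mathcal X$ is convex and compact, with diameter at most $D$;

(iii) each $\exp(-\alpha f_{t,i})$ is concave on $\mathcal X$.

The agents know $G$, $\mathcal X$, $T$ and these constants. The regret of agent $i$ is

$$R_{T,i}=\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(x_i(t))-\min_{u\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(u).\tag{3}$$

This is the regret used in [4, 5]. Theorem 1 of [1] charges each agent only for its own losses, a goal that ONS meets without communication. In our algorithm all agents play the same point, so (3) also equals the total regret defined in [1, Eq. (5)].

Throughout, we put

$$\kappa=d+\log_2\log_2T,\qquad \tau^+=\min\{\tau(\kappa+\log_2n),\ \Delta+\kappa/b\},\qquad\Lambda=\ln(1+2T).$$

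## 4. Distributed Online Newton Step Algorithm with Finite Bandwidth

For the algorithm and its analysis, we translate and rescale so that $0\in\mathcal X$ and $L=D=1$. This replaces $\beta$ by $\beta LD\le1/8$ and divides the regret by $LD$. A bound proportional to $1/\beta$ therefore has the same form in the original units.

### 4.1. Algorithm

A *state* is a triple $(x,A,U)$. Here $x\in\mathcal X$, the matrix $A$ is $d\times d$ positive definite, and $U$ is $(d+1)\times(d+1)$ positive semidefinite. A state determines

$$B=\begin{pmatrix}-I_d\\x^\top\end{pmatrix},\qquad W=2I_{d+1}+U,\qquad N=B^\top W^{-1}B.$$

Since $\|Bg\|^2\le2\|g\|^2$, we have $0\prec N\preceq I$. A vector $g$ with $\|g\|\le1$ is encoded in two steps.

1. Let $s$ be the smallest element of $\{2^{-j}:0\le j\le\lceil\frac12\log_2T\rceil\}$ with $s\ge\|g\|_N$. Put $M=I+s^{-2}N$.
2. Round the coordinates of $16\sqrt d\,M^{1/2}g$ to adjacent integers, independently and without bias. Call the result $q\in\mathbb Z^d$.

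The message is $(s,q)$. Anyone who knows the state decodes it as

$$\hat g=\frac{M^{-1/2}q}{16\sqrt d},\qquad \eta=\frac{s^2}{32d}.\tag{4}$$

**Algorithm 1.** Divide the rounds into blocks of length $\ell$, specified below. Every agent keeps two states, one for odd blocks and one for even blocks. Both start at $(0,4\beta^{-2}I,0)$. In each block:

1. Every agent plays the point $x$ of the current block's state throughout the block, and averages the gradients it observes.
2. Meanwhile, except in the first block, the network selects a uniformly random agent. This agent encodes its average gradient from the previous block, using that block's state. The message is delivered to all agents.
3. Every agent decodes the message and updates the previous block's state, in this order:

$$U\leftarrow(1-\eta)U+(B\hat g)(B\hat g)^\top,\qquad A\leftarrow A+\hat g\hat g^\top,\qquad x\leftarrow\Pi_{\mathcal X}^A\big(x-\tfrac2\beta A^{-1}\hat g\big).\tag{5}$$

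### 4.2. Algorithm Analysis

All agents receive the same messages, so their states always agree.

To select an agent, fix a breadth-first spanning tree, and let $n_i$ be the size of the subtree of $i$. A token starts at the root. Its holder $i$ keeps it for good with probability $1/n_i$, and passes it to child $c$ with probability $n_c/n_i$. After $\Delta$ rounds of one-bit messages, the holder is uniformly distributed.

Lemma 4 below shows that a message fits in $\lfloor28\kappa\rfloor$ bits. The holder takes its padded message as input, and all other agents take the zero string. The network then computes the bitwise sum modulo two, so nobody else needs to learn who was selected. By Lemma 3 this takes at most $392\tau^+$ rounds. We let $\ell$ be the total time for selection and delivery, so that $\ell\le400\tau^+$.

Apart from this binary arithmetic, each block costs an agent $O(d^3)$ operations and one projection.

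The matrix $U$ shapes the rounding error. The amount $\eta U$ removed in (5) pays for the variance of the current message, so no curvature is spent twice. The extra coordinate makes this accounting valid for all comparators at once.

## 5. Convergence Analysis

**Theorem 1.** *Let $G$ be any connected graph with $n\ge2$ agents, and let $b,d\ge1$.*

*(a) Under assumptions (i)–(iii), for every adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_{T,i}\le\frac{40\,n\ell}{\beta}\Big(d\ln(1+2T)+\ln\frac2\delta\Big)\quad\text{for all }i\in V,\qquad\text{where }\ell\le400\,\tau^+.\tag{6}$$

*(b) Let $\mathcal X$ be a ball of diameter $D$, let $\mu=\min\{1,\alpha LD\}$, and suppose that*

$$T^{1/4}\ge25\mu^{-2}d\,\tau(\kappa)\ln T.\tag{7}$$

*There are an agent $i^*$ and an adversary obeying (i)–(iii) such that every algorithm has*

$$\mathbb E R_{T,i^*}\ge2^{-16}\,\frac{nd\,\tau(\kappa)\ln T}{\alpha}.\tag{8}$$

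*This holds even if the agents share random bits and observe their entire local loss functions.*

By (2), condition (7) holds once $T$ exceeds a fixed polynomial in $d$, $\Delta$ and $1/\mu$. For a deterministic algorithm, part (b) yields a fixed loss sequence with the stated regret.

Let $R_T^*$ be the minimax value of $\max_i\mathbb ER_{T,i}$ on the ball.

**Corollary 1.** *Assume $\alpha LD\le1$ and (7). If $\log n=O(\kappa+b\Delta)$ or $\lambda=O(1)$, then*

$$R_T^*=\Theta\Big(\frac{nd}{\alpha}\,\tau(d+\log_2\log_2T)\,\ln T\Big).$$

*Moreover, for every fixed $G$, $b$ and $d$ and all sufficiently large $T$, with absolute implied constants,*

$$R_T^*=\Theta\Big(\frac{nd\,\ln T\,\ln\ln T}{\alpha\,b\lambda}\Big).$$

Lemmas 3–6 prepare the upper bound, and Lemmas 7 and 8 prepare the lower bound.

**Lemma 3.** *Suppose each agent holds a vector in $\mathbb F_2^k$. There is a deterministic protocol that gives the sum of these vectors to every agent within $2\min\{7\tau(k+\log_2n),\ \Delta+k/b\}$ rounds.*

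The proof is in Appendix A.

**Lemma 4.** *A message can be written with at most $28\kappa$ bits. For a fixed state and a fixed $g$,*

$$\mathbb E\hat g=g,\qquad\|\hat g-g\|\le\tfrac1{16},\qquad\|\hat g-g\|_N\le\tfrac s{16},\qquad\operatorname{Cov}(B\hat g)\preceq\tfrac{\eta}{32}W.$$

*Proof.* Since $\|g\|_M^2\le2$, we have $\|q\|_1\le16\sqrt2\,d+d\le24d$. Writing each coordinate in unary, with a sign and a terminator, takes at most $26d$ bits. The scale takes at most $\log_2\log_2T+2$ bits. The total is at most $28\kappa$.

The rounding is unbiased and moves each coordinate by at most one. Hence $\|\hat g-g\|_M\le1/16$, which gives both norm bounds. The coordinates are independent with variance at most $1/4$, so

$$\operatorname{Cov}(\hat g)\preceq\frac{M^{-1}}{1024d}\preceq\frac{s^2N^{-1}}{1024d}=\frac\eta{32}N^{-1}.$$

Finally, $W^{-1/2}BN^{-1}B^\top W^{-1/2}$ is an orthogonal projection, so $BN^{-1}B^\top\preceq W$. ∎

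Pad the last block with zero losses, and imagine that its message is also delivered. Fix one parity and number its blocks $r=1,\dots,K$, where $K\le T$. A subscript $r$ on $x,U,W,N,B$ refers to the state used in block $r$. Let $g_r$ be the selected agent's average gradient in that block, and let $\hat g_r,s_r,\eta_r$ come from its message. For fixed $u\in\mathcal X$, define

$$Z_r=\hat g_r^\top(x_r-u),\qquad v_r=(x_r-u)^\top\operatorname{Cov}(\hat g_r)(x_r-u).$$

The covariance is over the rounding only, given the state and $g_r$. By Lemma 4, $|Z_r|\le17/16$ and $0\le v_r\le1$.

**Lemma 5.** *On every run and for every $u\in\mathcal X$,*

$$\sum_rv_r\le\frac1{32}\sum_rZ_r^2+\frac\Lambda8.$$

*Proof.* Put $a_r=B_r\hat g_r$. By (5), $W_{r+1}\succeq(1-\eta_r)(W_r+a_ra_r^\top)$. Therefore

$$\ln\frac{\det W_{r+1}}{\det W_r}\ge(d+1)\ln(1-\eta_r)+\ln\big(1+\|\hat g_r\|_{N_r}^2\big).$$

Since $\eta_r\le1/32$, the first term is at least $-2d\cdot\frac{32}{31}\eta_r\ge-s_r^2/12$.

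If $s_r$ is not the smallest scale, then $\|g_r\|_{N_r}>s_r/2$, and so $\|\hat g_r\|_{N_r}\ge7s_r/16$. By concavity of the logarithm, the second term is then at least $s_r^2\ln(1+49/256)\ge s_r^2/6$. If $s_r$ is the smallest scale, then $s_r^2\le1/T$. In both cases,

$$\ln\frac{\det W_{r+1}}{\det W_r}\ge\frac{s_r^2}{12}-\frac1{6T}.$$

We have $W_1=2I$ and $W_{K+1}\preceq2(1+2T)I$. Summing gives $\sum_rs_r^2\le12(d+1)\Lambda+2\le32d\Lambda$, that is, $\sum_r\eta_r\le\Lambda$.

The update of $U$ also telescopes:

$$\sum_r\eta_rU_r=\sum_ra_ra_r^\top-U_{K+1}\preceq\sum_ra_ra_r^\top.$$

Let $\tilde u=(u,1)$. Then $\tilde u^\top a_r=Z_r$ and $\|\tilde u\|^2\le2$. Lemma 4 gives $v_r\le\frac{\eta_r}{32}(4+\tilde u^\top U_r\tilde u)$. Summing over $r$ proves the claim. ∎

**Lemma 6.** *On every run and for every $u\in\mathcal X$,*

$$\sum_rZ_r\le\frac\beta4\sum_rZ_r^2+\frac{2d\Lambda}\beta.$$

*Proof.* This is the argument of [2]. The points $x_r$ follow (1) with gradients $\hat g_r$, $\gamma=\beta/2$ and $A_0=\gamma^{-2}I$. The projection is nonexpansive in the norm of $A_r$, so

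$$\|x_{r+1}-u\|_{A_r}^2\le\|x_r-u\|_{A_{r-1}}^2+Z_r^2-\frac2\gamma Z_r+\frac1{\gamma^2}\|\hat g_r\|_{A_r^{-1}}^2.$$

Also $\|\hat g_r\|^2_{A_r^{-1}}=1-\det A_{r-1}/\det A_r\le\ln(\det A_r/\det A_{r-1})$, and these logarithms sum to at most $d\Lambda$. Hence $\sum_rZ_r\le\frac\gamma2\sum_rZ_r^2+(1+d\Lambda)/(2\gamma)$. ∎

We turn to the lower bound. The next lemma finds an agent that can learn little about half of the network within a short time.

**Lemma 7.** *There are a set $S\subset V$ with $|S|\ge n/2$, an agent $i^*\notin S$, and integers $h,k$ with*

$$\tau(\kappa)/80\le h\le\tau(\kappa),\qquad0\le k<\kappa/40,$$

*that have the following property. Consider a window of $h$ consecutive rounds in which all agents outside $S$ have zero loss. Fix the history before the window and all random bits of the agents. Then the sequence of decisions of $i^*$ in the window takes at most $2^k$ values, whatever the losses on $S$.*

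*Proof.* Let $\theta=\tau(\kappa/40)$. If $\theta\ge2$, then by minimality some pair of agents is joined by fewer than $\kappa/(40b(\theta-1))$ edge-disjoint paths of length at most $\theta-1$. For this pair, the maximum in Lemma 2 is less than $\kappa/(40b)$. If $\theta=1$, the maximum is zero for every pair. In either case we obtain $\pi:V\to\{0,\dots,\theta\}$ that takes both extreme values and has $b\operatorname{cap}(\pi)<\kappa/40$.

Replacing $\pi$ by $\theta-\pi$ if necessary, assume that at least $n/2$ agents have $\pi\le\theta/2$. Choose $i^*$ with $\pi(i^*)=\theta$, and put

$$\psi=(\pi-\lfloor\theta/2\rfloor)_+,\qquad S=\{\psi=0\},\qquad h=\psi(i^*)=\lceil\theta/2\rceil,\qquad k=b\operatorname{cap}(\psi).$$

The stated bounds follow from $\operatorname{cap}(\psi)\le\operatorname{cap}(\pi)$ and $\theta\le\tau(\kappa)\le40\theta$.

Number the rounds of the window $1,\dots,h$. Call a message from $c$ to $a$ in round $t$ *crossing* if $\psi(c)<t<\psi(a)$. The crossing messages contain $k$ bits in total. We claim that they determine the knowledge of agent $a$ after $t$ rounds whenever $t<\psi(a)$.

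This is clear for $t=0$. Let $1\le t<\psi(a)$. Agent $a$ has zero loss, and its earlier knowledge is determined by induction. A noncrossing message to $a$ in round $t$ comes from an agent $c$ with $\psi(c)\ge t$. That agent has zero loss, and its knowledge after $t-1$ rounds is determined. So its message is determined, which proves the claim.

The decisions of $i^*$ in the window depend only on its knowledge after at most $h-1$ rounds. ∎

The next lemma turns this restriction into a gain for the adversary. Put $p=\lceil d/2\rceil$ and $\varepsilon=T^{-1/4}$.

**Lemma 8.** *Let $h\ge1$ and $0\le k<\kappa/40$ be integers. There are a random seed $\omega$, a scale $s=s(\omega)\in[T^{-3/8},\varepsilon]$, and a rule $w(\omega,y)\in\mathbb R^p$ with $\|w(\omega,y)\|\le s$, that have the following property. Let $(y_1,\dots,y_h)\in(\mathbb R^p)^h$ be any function of $\omega$ that takes at most $2^k$ values. Put*

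$$w_t=w(\omega,y_t),\qquad\bar w=\sum_{t=1}^hw_t,\qquad\Gamma=\sum_{t=1}^hw_t^\top y_t+\frac18\|\bar w\|^2.$$

*Then $\mathbb E\Gamma\ge h^2\,\mathbb Es^2/32$.*

The proof is in Appendix B. The seed hides either a direction, which takes about $d$ bits to describe, or a scale, which takes about $\log\log T$ bits.

**Proof of Theorem 1(a).** Fix a parity and $u\in\mathcal X$, and define

$$e_r(u)=\frac1{n\ell}\sum_{t\in\text{block }r}\ \sum_{j=1}^n\big(f_{t,j}(x_r)-f_{t,j}(u)\big),\qquad Y_r=Z_r-\frac\beta2(Z_r^2-v_r).$$

Let $\mathbb E_r$ denote expectation given the history up to the end of block $r$. This history fixes $x_r$ and the average gradient $g_{r,j}$ of every agent $j$. Selection and rounding use fresh coins, and they finish before the next block of this parity. Averaging first over the rounding and then over the selected agent gives

$$\mathbb E_rY_r=\frac1n\sum_{j=1}^n\Big[g_{r,j}^\top(x_r-u)-\frac\beta2\big(g_{r,j}^\top(x_r-u)\big)^2\Big]\ge e_r(u).\tag{9}$$

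The inequality follows from Lemma 1 and Jensen's inequality over the rounds of the block.

Since $\beta\le1/8$, we have $|Y_r|\le1.07|Z_r|+v_r/16\le2$, and hence $Y_r^2\le3Z_r^2+v_r$. Put $\nu=\beta/16$. The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives

$$\mathbb E_r\exp(-\nu Y_r-\nu^2Y_r^2)\le1-\nu\,\mathbb E_rY_r\le\exp(-\nu\,\mathbb E_rY_r).$$

So the partial products of $\exp(\nu\mathbb E_rY_r-\nu Y_r-\nu^2Y_r^2)$ form a supermartingale. By Markov's inequality, with probability at least $1-\delta'$,

$$\begin{aligned}\sum_r\mathbb E_rY_r&\le\sum_r(Y_r+\nu Y_r^2)+\frac{16}\beta\ln\frac1{\delta'}\\&\le\sum_rZ_r-\frac{5\beta}{16}\sum_rZ_r^2+\beta\sum_rv_r+\frac{16}\beta\ln\frac1{\delta'}\\&\le\frac{3d\Lambda}\beta+\frac{16}\beta\ln\frac1{\delta'}.\end{aligned}\tag{10}$$

The last step uses Lemmas 5 and 6, together with $\frac14+\frac1{32}<\frac5{16}$.

The set $\mathcal X$ contains a $1/T$-net with at most $(1+2T)^d=e^{d\Lambda}$ points. Apply (9) and (10) to each net point, with $\delta'=\frac\delta2e^{-d\Lambda}$. The function $\sum_re_r$ is $T$-Lipschitz. Hence, with probability at least $1-\delta/2$,

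$$\max_{u\in\mathcal X}\sum_re_r(u)\le1+\frac{19d\Lambda+16\ln(2/\delta)}\beta\le\frac{20}\beta\Big(d\Lambda+\ln\frac2\delta\Big).$$

Adding the two parities and multiplying by $n\ell$ gives (6). ∎

**Proof of Theorem 1(b).** Rescale so that $\mathcal X$ is the ball of radius $1/2$ about the origin, and multiply the losses by $\alpha$. It suffices to use $1$-exp-concave losses with gradients bounded by $\mu$. Take $S,i^*,h,k$ from Lemma 7, and put

$$\rho=hd\ln T,\qquad Q^*=\tfrac d8\ln T.$$

By (7), $1\le\rho\le\mu^2T^{1/4}/25$ and $h\varepsilon\le1/25$.

*The adversary.* Agents outside $S$ always receive zero. All agents in $S$ receive the same quadratic loss $f_t$, chosen in windows $r=1,2,\dots$ of $h$ rounds. Before window $r$, write

$$F_r(u)=\rho\|u\|^2+\sum_{t\text{ earlier}}f_t(u)=F_r^*+\|u-m_r\|_{H_r}^2\qquad(u\in\mathbb R^d).$$

Thus $F_1^*=0$, $m_1=0$ and $H_1=\rho I$. Let $Q_r=h\sum_{r'<r}s_{r'}^2$, where $s_{r'}$ is the scale drawn in window $r'$.

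If $Q_r\ge Q^*$ or $\|m_r\|\ge1/4$, the adversary stops, and all later losses are zero. Otherwise, let $\zeta_1\le\dots\le\zeta_d$ be the eigenvalues of $H_r$, with orthonormal eigenvectors $o_1,\dots,o_d$. Let $C_r$ have columns $\sqrt{\zeta_j}\,o_j$ for $j\le p$, so that $C_r^\top H_r^{-1}C_r=I_p$. The adversary draws a fresh seed $\omega_r$ from Lemma 8. In each round of the window, it sets

$$y_t=C_r^\top(x_{i^*}(t)-m_r),\qquad w_t=w(\omega_r,y_t),\qquad g_t=C_rw_t,$$

$$f_t(x)=\phi\big(g_t^\top(x-m_r)\big),\qquad\text{where }\phi(z)=z+z^2.$$

*The losses are admissible.* We have $H_{r+1}=H_r+\sum_tg_tg_t^\top$ and $\sum_t\|g_t\|_{H_r^{-1}}^2=\sum_t\|w_t\|^2\le hs_r^2\le1$. Therefore

$$H_r\preceq H_{r+1}\preceq2H_r,\qquad\ln\det(H_r/\rho)\le Q_r.\tag{11}$$

All eigenvalues of $H_r$ are at least $\rho$, and at least $d/2$ of them are at least $\zeta_p$. Before stopping, (11) thus gives $\zeta_p\le\rho e^{2Q^*/d}=\rho T^{1/4}$. It follows that $\|g_t\|^2\le\zeta_p\varepsilon^2\le\mu^2/25$.

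For $x\in\mathcal X$, the argument of $\phi$ then lies in $[-1/5,1/5]$. There $(\phi')^2\le49/25<\phi''$. So $f_t$ is $1$-exp-concave, and $\|\nabla f_t\|\le7\mu/25$.

Each window increases $Q_r$ by at least $hT^{-3/4}$. The adversary therefore stops within $Q^*T^{3/4}+h\le T$ rounds.

*The regret.* Let $\bar w_r$ and $\Gamma_r$ be the quantities of Lemma 8 in window $r$. Then

$$F_{r+1}(u)=F_r^*+(C_r\bar w_r)^\top(u-m_r)+\|u-m_r\|_{H_{r+1}}^2.$$

Minimizing this quadratic and using (11), we obtain

$$F_{r+1}^*=F_r^*-\tfrac14\|C_r\bar w_r\|_{H_{r+1}^{-1}}^2\le F_r^*-\tfrac18\|\bar w_r\|^2,\qquad\|m_{r+1}-m_r\|\le\frac{\|\bar w_r\|}{2\sqrt\rho}\le\frac14.$$

Let $m,F^*,Q$ be the values at stopping. The second inequality shows that $m\in\mathcal X$. Moreover, $f_t(x_{i^*}(t))\ge w_t^\top y_t$ and $\sum_tf_t(m)=F^*-\rho\|m\|^2$. Using $m$ as the comparator gives

$$\frac{R_{T,i^*}}{|S|}\ge\sum_r\Gamma_r+\rho\|m\|^2.\tag{12}$$

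Condition on all random bits of the agents and on the history before window $r$. These determine whether the window is played, and they fix $C_r$ and $m_r$. The seed $\omega_r$ is independent of them. By Lemma 7, the sequence $(y_t)$ takes at most $2^k$ values, so Lemma 8 applies. Summing over the boundedly many windows gives $\mathbb E\sum_r\Gamma_r\ge\frac h{32}\mathbb EQ$.

At stopping, either $Q\ge Q^*$ or $\|m\|\ge1/4$. So (12) yields

$$\frac{\mathbb ER_{T,i^*}}{|S|}\ge\mathbb E\Big[\frac{hQ}{32}+\rho\|m\|^2\Big]\ge\min\Big\{\frac{hQ^*}{32},\frac\rho{16}\Big\}=\frac{hd\ln T}{256}.$$

Now use $|S|\ge n/2$ and $h\ge\tau(\kappa)/80$, and divide by $\alpha$. This proves (8). ∎

**Proof of Corollary 1.** When $\alpha LD\le1$, we have $1/\beta\le8/\alpha$. Integrating the tail bound (6) gives $R_T^*=O(nd\tau^+\ln T/\alpha)$. By (2), $\tau(b\Delta)=\Delta\le\tau(\kappa)$, so $\tau(\kappa+b\Delta)\le2\tau(\kappa)$. Also by (2), $\Delta+\kappa/b\le(1+\lambda)\tau(\kappa)$. Hence

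$$\frac{\tau^+}{\tau(\kappa)}=O\Big(\min\Big\{\lambda,\ 1+\frac{\log n}{\kappa+b\Delta}\Big\}\Big),\tag{13}$$

which, with (8), proves the first claim. For large $T$, condition (7) holds and $\kappa\ge\log_2n$. In addition, (2) then gives $\tau(\kappa)=\Theta(\ln\ln T/(b\lambda))$. This proves the second claim. ∎

## 6. Examples and Comparison

The comparisons in this section are analytical. We report no simulations.

### 6.1. Effect of Network Topology

Assume $\alpha LD\le1$ and (7). The following orders hold for every $b\ge1$.

| Network | Order of $\alpha R_T^*/(nd\ln T)$ |
|---|---|
| Complete graph | $1+\kappa/(bn)$ |
| Two cliques joined by one edge | $1+\kappa/b$ |
| Cycle | $n+\kappa/b$ |
| Any tree or bounded-degree graph | $\Delta+\kappa/b$ |

The last three rows follow from Corollary 1 and (2). On the complete graph, the root can split a $k$-bit message among the other agents, who then exchange the pieces. This is a linear broadcast in $2\lceil k/(b(n-1))\rceil$ rounds. Using it in Appendix A gives $\ell=O(1+\kappa/(bn))$, which matches (8).

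On bounded-degree graphs, additional bandwidth stops improving the order of the regret exactly when $b$ reaches order $\kappa/\Delta$. The first two rows show that graphs of bounded diameter can differ in regret by a factor of order $n$.

Diameter and edge connectivity together still do not determine $\tau$. Take $m\ge3$ cliques of size $m$ in a row, and join consecutive cliques completely. Add a hub adjacent to one vertex of each clique. Then $\Delta\le4$ and $\lambda=m$, so $\Delta+k/(b\lambda)\le5$ for $k=bm$. However, a path of length at most $h<m-1$ from the first clique to the last must enter the hub from one of the first $h$ cliques. At most $h$ such paths are edge-disjoint, so $\tau(bm)\ge\sqrt m$.

### 6.2. Comparison with Gossip Algorithms

Let $P$ be a symmetric doubly stochastic matrix supported on $G$, with second singular value $\sigma_2<1$. Chebyshev acceleration [20] uses a polynomial $\varphi$ of degree

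$$\ell_P=O\big((1-\sigma_2)^{-1/2}\log n\big)$$

with $\varphi(1)=1$ and $|\varphi|\le1/(4n^2)$ on $[-\sigma_2,\sigma_2]$. All entries of $\varphi(P)$ are then positive, so $\Delta\le\ell_P$. For $b\ge\kappa/\Delta$ we have $\tau^+\le2\Delta$. This gives the improvement over [5] stated in Section 1.

The same improvement is available in the gossip model, where messages are real vectors and agents know only $n$, $\sigma_2$ and their own weights. Replace step 2 of Algorithm 1 as follows.

Each agent volunteers independently with probability $1/n$. A volunteer inputs the number $1$ followed by its message bits, and the others input zeros. The network applies $\varphi(P)$ in $\ell_P$ rounds. Multiplying by $n$ and rounding recovers the exact sum of the inputs. If there was exactly one volunteer, everyone uses its message. Otherwise, everyone uses the message for $g=0$.

Lemmas 4–6 and (10) are unchanged. Inequality (9) becomes $\mathbb E_rY_r\ge c_ne_r(u)$, where $c_n=(1-1/n)^{n-1}\ge1/e$. So (6) holds with $\ell=\ell_P$ and an extra factor $e$. The expected regret is

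$$O\big(\beta^{-1}nd\,(1-\sigma_2)^{-1/2}\log n\,\log T\big),$$

using gossip vectors of length $O(\kappa)$. Thus $\log n$ replaces the factor $\log(nT)$ of [5].

## 7. Conclusion and Discussion

The regret of distributed online exp-concave optimization is governed by the time the network needs to move $d+\log\log T$ bits. Under the conditions of Corollary 1, the minimax regret is this time multiplied by $nd\log T/\alpha$, up to absolute constants.

Three questions remain open.

1. When $\log n$ is much larger than $\kappa+b\Delta$ and $\lambda$ is large, the bounds may differ by the factor (13).
2. When $\alpha LD$ is large, the upper bound has the usual ONS factor $1/\alpha+LD$, while the lower bound has $1/\alpha$.
3. For randomized algorithms, the lower bound uses an adversary who sees the decisions. We do not determine their minimax regret against an oblivious adversary.

## Appendix

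### A. Proof of Lemma 3

A *linear broadcast* is an $\mathbb F_2$-linear protocol that delivers a vector $z\in\mathbb F_2^k$ from a fixed root to every agent. Pipelining along a breadth-first tree gives one in $\Delta+\lceil k/b\rceil-1\le\Delta+k/b$ rounds.

We next construct a linear broadcast with $7h$ rounds, where $h=\tau(k+\log_2n)$. Each agent can evaluate a subspace of linear forms at $z$. Initially the root can evaluate all forms, and the others only the zero form. In each round and on each link, an agent sends the values of $b$ independent uniformly random forms from its subspace. We show that some choice of these forms works. That choice is then fixed in advance and known to everyone.

Fix $z\ne0$. Say that an agent *detects* $z$ if one of its forms is nonzero at $z$. In each round, a detecting agent sends such a form on a given link with probability $1-2^{-b}$. Given the past, these events are independent across links. Assign an independent coin of the same bias to each transmission whose sender does not detect $z$. This gives independent success indicators for all directed links and rounds.

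Consider a path from the root of length at most $h$. Follow a marker that advances along the path whenever the next link succeeds. Every agent that the marker reaches detects $z$. The probability that it has not reached the end after $7h$ rounds is at most

$$\binom{7h}{h}2^{-6bh}\le(7e)^h\,2^{-6bh}<2^{-bh}.$$

Every other agent is joined to the root by at least $(k+\log_2n)/(bh)$ edge-disjoint paths of this kind. So it fails to detect $z$ with probability less than $2^{-k}/n$. By a union bound, some choice of forms makes every agent detect every nonzero $z$. Each agent's forms then have trivial common kernel, and it recovers $z$ by a linear map.

Finally, we turn a linear broadcast of $h_0$ rounds into a sum. Round $t$ acts on the agents' memories by a block matrix $\Phi_t$. Its diagonal blocks are arbitrary, its blocks between neighbors have rank at most $b$, and its other blocks vanish. Conversely, any such matrix can be executed in one round, because a map of rank at most $b$ factors through $\mathbb F_2^b$.

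Absorb the decoders into $\Phi_{h_0}$, so that $\Phi_{h_0}\cdots\Phi_1z=(z,\dots,z)$. The transposed matrices have the same structure, since $G$ is undirected. Executed in reverse order, they map $(z_1,\dots,z_n)$ to $\sum_iz_i$ at the root. One more broadcast gives this sum to everyone, for a total of $2h_0$ rounds. ∎

### B. Proof of Lemma 8

Let $\mathbf e$ be the first coordinate vector of $\mathbb R^p$.

*Case 1: $k=0$.* Take $s=\varepsilon$ and $w_t=\omega\varepsilon\mathbf e$, where $\omega$ is a uniform sign. The $y_t$ do not depend on $\omega$, so $\mathbb E\Gamma=h^2\varepsilon^2/8$.

*Case 2: $k\ge1$ and $d\ge\kappa/2$.* Here $p>10k\ge6k+4$. Take $s=\varepsilon$, and let $\omega$ be uniform on $\{\pm\varepsilon/\sqrt p\}^p$. Put $\hat y=y/\|y\|$, with $\hat y=0$ when $y=0$, and define

$$w(\omega,y)=\omega-(\omega^\top\hat y)\hat y.$$

Then $\|w_t\|\le\varepsilon$ and $w_t^\top y_t=0$.

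For a fixed vector $o$ with $\|o\|\le1$, the variable $X_o=\sqrt p\,\omega^\top o/\varepsilon$ satisfies $\mathbb Ee^{aX_o}\le e^{a^2/2}$ for all real $a$. Averaging over a centered Gaussian $a$ of variance $1/2$ gives $\mathbb Ee^{X_o^2/4}\le\sqrt2$. Each $\hat y_t$ lies in a fixed set of at most $2^k$ vectors. By Jensen's inequality,

$$\frac p{\varepsilon^2}\,\mathbb E(\omega^\top\hat y_t)^2\le4\ln(2^k\sqrt2)\le3k+2\le\frac p2.$$

Hence $\mathbb E\,\omega^\top\bar w\ge h\varepsilon^2/2$. Since $\|\omega\|=\varepsilon$, it follows that $\mathbb E\|\bar w\|^2\ge h^2\varepsilon^2/4$. Thus $\mathbb E\Gamma\ge h^2\varepsilon^2/32$.

*Case 3: $k\ge1$ and $d<\kappa/2$.* Here $\log_2\log_2T>20k\ge k+9$. So $J=2^{k+4}$ is at most $(\log_2T)/32$, and the scales

$$s^{(j)}=\varepsilon8^{-j},\qquad j=0,\dots,J-1,$$

lie in $[T^{-3/8},\varepsilon]$. The seed selects $s=s^{(j)}$ with probability $c/(s^{(j)})^2$, where $c$ is the normalizing constant. Then $\mathbb Es^2=cJ$.

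Write $a_t=\mathbf e^\top y_t$, and set

$$w_t=\begin{cases}s\,\mathbf e,&|a_t|\le hs/16,\\ s\operatorname{sign}(a_t)\,\mathbf e,&|a_t|>hs/16.\end{cases}$$

Let $n_1$ count the rounds with $hs/16<|a_t|\le hs/2$, and let $n_2$ count those with $|a_t|>hs/2$. Then

$$\sum_tw_t^\top y_t\ge s^2\Big(\frac{hn_2}2-\frac{h^2}{16}\Big),\qquad\mathbf e^\top\bar w\ge s(h-2n_1-2n_2).$$

The second inequality gives $\|\bar w\|^2\ge2hs\,\mathbf e^\top\bar w-h^2s^2\ge s^2\big(h^2-4h(n_1+n_2)\big)$. Therefore

$$\Gamma\ge s^2\Big(\frac{h^2}{16}-\frac{hn_1}2\Big).$$

The intervals $(hs^{(j)}/16,\,hs^{(j)}/2]$ are disjoint. There are at most $2^k$ possible sequences $(a_t)$, each with $h$ entries, and each entry lies in at most one interval. So, writing $n_1(j)$ for the value of $n_1$ under seed $j$, we have $\sum_jn_1(j)\le2^kh$. It follows that

$$\mathbb E\Gamma\ge c\Big(\frac{Jh^2}{16}-\frac{2^kh^2}2\Big)=\frac{cJh^2}{32}=\frac{h^2\,\mathbb Es^2}{32}.\qquad∎$$
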